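# Radial updates along flat directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radial updates make Markov chain Monte Carlo converge exponentially when the potential grows along every ray. Many polynomial potentials in physics vanish along some rays. These flat directions produce power-law tails, and no substitution of the radius meets the known convergence condition. We determine exactly when radial updates still work for $p(x)\propto|F(x)|\,\mathrm e^{-V(x)}$, where $V\ge0$ is a quartic form and $F$ is a homogeneous polynomial. Exponential convergence is attainable by local and radial updates if and only if the limiting polynomials seen far out in the valleys of $V$ satisfy an integrability condition. In that case it is attained by one explicit algorithm, a Hessian-adapted Metropolis step followed by the log-normal radial update. We show that every normalisable Yang–Mills matrix integral satisfies the condition, for any compact semisimple gauge group and any gauge-invariant $F$. This includes the phase-quenched IKKT model. We also give a normalisable quartic in four variables that violates the condition. Finally, we show that in the presence of a flat direction no radial update makes fixed-step hybrid Monte Carlo converge exponentially to $\mathrm e^{-V}$.

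## 1 Introduction

A convergence proof for a Markov chain Monte Carlo (MCMC) algorithm on a non-compact space usually begins by assuming that the target density decays at infinity. Normalisability does not imply this. For

$$V(x)=x_1^2x_2^2+x_2^2x_3^2+x_3^2x_1^2 \tag{1}$$

the density $\mathrm e^{-V}$ is integrable, yet it takes its maximal value along all three coordinate axes.

Kennedy and Yu [1] showed that the hybrid Monte Carlo (HMC) algorithm converges exponentially for diverging potentials once it is interleaved with a Metropolis step in the radial direction. Ostmeyer [2] extended this to other algorithms and gave a recipe for the radial step: substitute $r=f(z)$ so that the effective potential grows exponentially in $z$ for every angle. His two main applications are polynomial potentials and heavy tails. For a homogeneous polynomial these two cases meet precisely when there is a *flat direction*, a ray on which $V$ vanishes. On such a ray the radial density is not even normalisable, so the required substitution does not exist. This work asks whether radial updates can nevertheless give exponential convergence.

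The most prominent examples are the Yang–Mills matrix integrals, among them the IKKT model [3], whose potential vanishes on all commuting matrices. They have power-law tails [4], Austing and Wheater [5] established when they converge, and they have long been simulated [6,7]. We are not aware of an exponential convergence proof for any algorithm that samples them for a general gauge group. The results on heavy-tailed sampling by radial transformations [8–10] do not apply to $\mathrm e^{-V}$, because they need pointwise decay of the density. For instance, the recent theorem of Brešar and Mijatović [10] assumes $p(x)=\mathcal O(|x|^{-d-\beta})$ for some $\beta>0$.

Our first result, Theorem 1, answers the question for all quartic forms with homogeneous polynomial weights. It gives a necessary and sufficient condition, and it shows that a single algorithm succeeds whenever any combination of a local and a radial update does. Our second result, Theorem 2, verifies the condition for all normalisable Yang–Mills integrals. Theorems 3 and 4 show that the condition can fail and that the local update has to be adapted to the valley.

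Several tools are borrowed. Position-dependent proposals are well established [11,12]. Our metric is of the kind that Fefferman and Phong [13] attach to non-negative functions with bounded fourth derivatives. Limiting polynomials at infinity go back to Helffer and Nourrigat, and they are used in the spectral theory of Witten Laplacians [14]. The compactness argument in Lemma 3.8 is in the spirit of Furstenberg's microsets [15].

Section 2 describes the algorithm and its mechanism. Section 3 contains the theorems and their main proofs, Section 4 concludes, and the remaining proofs are collected in Appendix A.

## 2 The algorithm

We sample

$$p(x)\propto|F(x)|\,\mathrm e^{-V(x)},\qquad x\in\mathbb R^d. \tag{2}$$

Here $V\not\equiv0$ is a non-negative homogeneous polynomial of degree $4$, and $F\not\equiv0$ is a complex homogeneous polynomial of degree $b\ge0$. One should think of $F=1$ or of a fermion determinant. We always assume that $p$ is normalisable, and we set

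$$n=d+b,\qquad M=\max_{|\xi|=1}V(\xi),\qquad G(x)=\tfrac12\nabla^2V(x)+\Big(1+2\sqrt{MV(x)}\Big)\mathbb 1. \tag{3}$$

Lemma 3.4 shows that $G(x)\ge\mathbb 1$.

### 2.1 Basic idea

> **Algorithm 1.** One cycle, consisting of a local update $\mathcal L$ (lines 1–2) and the log-normal radial update $\mathcal R$ of Ref. [2] (lines 3–4).
>
> **input:** configuration $x$, step sizes $\tau,\sigma>0$
>
> 1. Sample $x'\sim\mathcal N\big(x,\tau^2G(x)^{-1}\big)$, with density $q(x,x')$.
> 2. Set $x\leftarrow x'$ with probability $\min\Big(1,\dfrac{p(x')\,q(x',x)}{p(x)\,q(x,x')}\Big)$.
> 3. Sample $\gamma\sim\mathcal N(0,\sigma^2)$.
> 4. Set $x\leftarrow\mathrm e^{\gamma}x$ with probability $\min\big(1,\exp[\,n\gamma-(\mathrm e^{4\gamma}-1)V(x)\,]\big)$.
>
> **output:** $x$

The following picture is heuristic and is not used in the proofs. Take $F=1$ and place the chain at a large radius $r$ inside a valley of $V$. Neither update can bring it back quickly. The local update makes steps of order one. The radial update merely equilibrates $V$ on the current ray, which keeps $r$ within a bounded factor.

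However, the two updates disagree about the mean of $V$. The radial update drives it to the global equipartition value $d/4$. If the valley has $j$ stiff harmonic directions, the local update drives it to $j/2$.

Suppose that $j/2>d/4$. The radial update then finds the configuration too hot and cools it in the only way it can, by shrinking it. The local update heats it again at practically fixed radius. Every repetition reduces $\ln r$ by a constant on average. Theorem 1 makes this comparison precise, including at points where valleys intersect or cease to be harmonic.

### 2.2 Applications and examples

For the potential (1) we have $j/2=1>3/4$, and Algorithm 1 indeed converges exponentially (Proposition 3.13).

The Yang–Mills potential for $D$ elements of a compact semisimple Lie algebra $\mathfrak g$ with an invariant inner product is

$$V(X)=\sum_{i<j}\big|[X_i,X_j]\big|^2,\qquad X=(X_1,\dots,X_D)\in\mathfrak g^D. \tag{4}$$

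Ref. [5] proves normalisability in the following cases.

* **Bosonic models**, $F=1$: for $\mathfrak{su}(2)$ if $D\ge5$, for $\mathfrak{su}(3)$ if $D\ge4$, and for all other simple $\mathfrak g$ if $D\ge3$.
* **Supersymmetric models**, where $F$ is the Pfaffian: for all $\mathfrak g$ if $D=4,6,10$. The estimates in Section 4 of Ref. [5] bound the modulus of the Pfaffian.

By Theorem 2, Algorithm 1 converges exponentially in all of these cases. In the supersymmetric case, (2) is the model itself for $D=4$ and its phase-quenched version for $D=6,10$.

## 3 Formal derivation

Section 3.1 proves the criterion, Section 3.2 applies it to Yang–Mills integrals, and Section 3.3 examines when exponential convergence fails.

### 3.1 Flat directions and exponential convergence

We write $\langle f\rangle$ for the mean and $\|f\|$ for the $L^2$ norm with respect to $p$, and $B_r(y)$ for the closed Euclidean ball. Let

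$$m(\mathrm dx)=|F(x)|\,\mathrm dx,\qquad K=\{V\le1\},$$

so that $m(sA)=s^nm(A)$ and $sK=\{V\le s^4\}$. The positive constants $c,C$ may change from line to line. They may depend on $V$, $F$, the algorithm and previously fixed parameters, but never on points or test functions.

**Definition 3.1 (Exponential convergence).** A Markov kernel $\mathcal P$ with stationary distribution $p$ converges exponentially if there are $C<\infty$ and $\rho<1$ with $\|\mathcal P^tf-\langle f\rangle\|\le C\rho^t\|f\|$ for all $f\in L^2(p)$ and all $t\in\mathbb N$.

*Remark.* For irreducible reversible chains this is equivalent to geometric ergodicity from almost every starting point [16,17]. We combine two updates as $\mathcal P=\mathcal L\mathcal R$. All proofs apply equally to $\mathcal R\mathcal L\mathcal R$, which is reversible if its factors are.

**Definition 3.2 (Radial and local updates).** Consider a Markov kernel with stationary distribution $p$. It is *radial* if it always replaces $x$ by $sx$ with some $s>0$. It is *local* if for all $T_0,\delta>0$ there is a $T$ with the following property: starting from any $x$ with $V(x)\le T_0$, the new state $x'$ satisfies $|x'-x|\le T$ and $V(x')\le T$ with probability at least $1-\delta$.

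*Remark.* Radial updates include every substitution of Ref. [2], angle-dependent substitutions, and exact resampling of the radius. By Markov's inequality, an update is local if its steps are uniformly tight and it satisfies the weak geometric drift condition $\mathcal LV\le V+C$ assumed in Ref. [2].

**Definition 3.3 (Cells).** Let $|\xi|_y^2=\xi^{\mathsf T}G(y)\xi$. The cell of radius $r$ at $y$ is $E_r(y)=\{x:|x-y|_y\le r\}$, and $w(y)=m(E_1(y))$ is the weight of the unit cell.

**Lemma 3.4 (Geometry of cells).**

(a) For all $x,\xi$ we have $|\xi|\le|\xi|_x$ and $\sqrt{V(x+\xi)}\le\sqrt{V(x)}+|\xi|_x+\sqrt M\,|\xi|_x^2$.

(b) If $V(x),V(x')\le T$, then $|x'-x|_x\le C_T(1+|x'-x|^2)$. If also $|x'-x|\le T$, then $G(x')\le C_TG(x)$.

(c) For $y\in K$ and $r\ge1$,

$$\sup_{E_r(y)}|F|\le Cr^b\,w(y)\sqrt{\det G(y)},\qquad m(B_r(y)\cap K)\le Cr^{2n}w(y).$$

In particular, $w(y)\ge c(1+|y|)^{-2n}$ and $\int_K\mathrm e^{-|x-y|}\,m(\mathrm dx)\le Cw(y)$.

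The proof is in Appendix A. By (a), the update $\mathcal L$ of Algorithm 1 is local. By (a) and (b) we can fix $\kappa,r_0\ge1$ such that

$$E_1(y)\subset B_1(y)\cap\kappa K,\qquad B_2(y)\cap\kappa K\subset E_{r_0}(y)\qquad\text{for all }y\in K. \tag{5}$$

**Definition 3.5 (Limiting pair).** For $y\in K$ let

$$V_y(u)=V\big(y+G(y)^{-1/2}u\big),\qquad F_y(u)=\frac{F\big(y+G(y)^{-1/2}u\big)}{w(y)\sqrt{\det G(y)}}.$$

A limiting pair $(W,Q)$ is a coefficientwise limit of $(V_{y_k},F_{y_k})$ along a sequence $y_k\in K$ with $|y_k|\to\infty$.

We have $0\le V_y\le\kappa^4$ on the unit ball and $\int_{|u|\le1}|F_y|=1$. Hence the pairs $(V_y,F_y)$ form a bounded set in a finite-dimensional space. The limiting pairs form a compact set, and always $Q\not\equiv0$.

*Remark (Change of frame).* Let $y_k'\in K$ stay at bounded distance from $y_k$, and let $\Phi_k(u)=y_k'+L_ku$ with $c|u|\le|L_ku|_{y_k'}\le C|u|$. By Lemma 3.4(b), the affine maps $u\mapsto G(y_k)^{1/2}(\Phi_k(u)-y_k)$ and their inverses are bounded. Along a subsequence, $V\circ\Phi_k$ and suitable multiples of $F\circ\Phi_k$ therefore converge to $W$ and $Q$ composed with one invertible affine map. Condition (iii) below can thus be checked in any such frame.

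**Theorem 1 (Convergence criterion).** The following statements are equivalent.

(i) Algorithm 1 converges exponentially for all $\tau,\sigma>0$.

(ii) There are a local update $\mathcal L$ and a radial update $\mathcal R$ such that $\mathcal L\mathcal R$ converges exponentially.

(iii) For every limiting pair $(W,Q)$, the function $|Q|\,W^{-n/4}$ is locally integrable on $\mathbb R^d$.

*Remark.* By equation (6) below, $p$ is normalisable if and only if $|F|V^{-n/4}$ is locally integrable away from the origin. Condition (iii) asks for the same property at infinity. For $F=1$ it says that the real log canonical thresholds of $W$ exceed $d/4$. This threshold is the equipartition value of a degenerate minimum [18]. It equals $j/2$ for a harmonic valley, in agreement with Section 2.1.

The implication (i)⇒(ii) is clear. Lemma 3.7 gives (ii)⇒(iii), and Lemmas 3.8 and 3.9 give (iii)⇒(i).

We use polar coordinates adapted to $V$. Almost every $x$ can be written as $x=s\hat x$ with $s=V(x)^{1/4}$ and $V(\hat x)=1$. By homogeneity there is a measure $\nu$ on $\{V=1\}$ with

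$$m(\mathrm dx)=s^{n-1}\,\mathrm ds\,\nu(\mathrm d\hat x),\qquad \omega(\mathrm dx):=V^{-n/4}\,m(\mathrm dx)=\frac{\mathrm ds}{s}\,\nu(\mathrm d\hat x). \tag{6}$$

Normalisability means that $\nu$ is finite, and we rescale $F$ so that $\nu$ is a probability measure. Under $p$, the variables $s$ and $\hat x$ are independent, $s$ has density proportional to $s^{n-1}\mathrm e^{-s^4}$, and $\hat x\sim\nu$.

Call a function *angular* if it is constant on rays. For $\psi\ge0$ the function $\psi^\flat(x)=\int_0^\infty\psi(sx)\,\mathrm ds/s$ is angular. Equation (6) gives

$$\langle\psi^\flat\rangle=\int\psi\,\mathrm d\omega,\qquad\qquad \int_{sK}f^2\,\mathrm dm=\frac{s^n}{n}\|f\|^2\quad\text{for angular }f. \tag{7}$$

The next lemma is the easy half of Cheeger's inequality.

**Lemma 3.6 (Conductance of cones).** Let $\mathcal L$ be any kernel with stationary distribution $p$, and let $X\sim p$ and $X'\sim\mathcal L(X,\cdot)$. Suppose that $\mathcal L\mathcal R$ converges exponentially for some radial update $\mathcal R$. Then there is a $C_0\ge1$ such that every bounded angular $h\ge0$ with $p(h>0)\le\frac12$ satisfies

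$$\langle h\rangle\le C_0\,\mathbb E\big(h(X)-h(X')\big)_+.$$

*Proof.* Put $f=\sqrt h$ and $\mathcal P=\mathcal L\mathcal R$. Then $\mathcal Pf=\mathcal Lf$, and so $f-\langle f\rangle=\sum_{t\ge0}\mathcal P^t(f-\mathcal Lf)$. Cauchy–Schwarz gives $\langle f\rangle^2\le\frac12\langle h\rangle$. Hence

$$\tfrac12\langle h\rangle\le\|f-\langle f\rangle\|^2\le C\|f-\mathcal Lf\|^2\le C\,\mathbb E\big(f(X)-f(X')\big)^2\le C\,\mathbb E|h(X)-h(X')|.$$

By stationarity, the last expectation equals $2\,\mathbb E(h(X)-h(X'))_+$. ∎

**Lemma 3.7 (Necessity).** Statement (ii) implies (iii).

*Proof.* Let $\delta=1/(4C_0)$. For $y\in K$ with $|y|$ large, define

$$\phi(x)=\big(\mathrm e^{-|x-y|}-\mathrm e^{-|y|/2}\big)_+,\qquad\psi=\phi\,1_{\delta K},\qquad h=\psi^\flat.$$

Since $\psi$ is supported in $B_{|y|/2}(y)$, we have $h\le\ln3$. Moreover $h(x)>0$ requires $|\hat x|\ge|y|/2$. Thus $p(h>0)\to0$ as $|y|\to\infty$, and Lemma 3.6 applies.

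Consider the event

$$\mathcal G=\{V(X)\ge T^{-4},\ V(X')\le T^4,\ |X'-X|\le T\}.$$

Because $V(X)$ is independent of $\hat X$ and $\mathcal L$ is local, there is a $T\ge1$ with $\mathbb P(\mathcal G^c\mid\hat X)\le\delta$. It does not depend on $y$. Consequently $\mathbb E[h(X)1_{\mathcal G^c}]\le\delta\langle h\rangle$.

Set $\epsilon=\delta/T^2$. Suppose that $\mathcal G$ holds and $sX\in\epsilon K$. Then $s\le\epsilon T$, so $sX'\in\delta K$ and $|sX'-sX|\le\delta$. It follows that

$$\psi(sX)-\psi(sX')\le\delta\big(\psi(sX)+\mathrm e^{-|y|/2}\big).$$

If $sX\notin\epsilon K$ or $\psi(sX)=0$, we bound the left-hand side by $\psi(sX)$ instead. Integrating over $\mathrm ds/s$ shows that $h(X)-h(X')\le\chi^\flat(X)$ on $\mathcal G$, where

$$\chi=\delta\psi+\mathrm e^{-|y|/2}1_{B_{|y|/2}(y)}+\psi\,1_{(\epsilon K)^c}.$$

Lemma 3.6 and equations (6) and (7) now yield

$$\int\psi\,\mathrm d\omega\le C_0\Big(2\delta\int\psi\,\mathrm d\omega+\mathrm e^{-|y|/2}\ln3+\epsilon^{-n}\int_K\phi\,\mathrm dm\Big).$$

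The first term can be absorbed on the left. By Lemma 3.4(c), the other two are at most $Cw(y)$. Therefore $\int\psi\,\mathrm d\omega\le Cw(y)$.

Fix $r$. For large $|y|$ we have $\phi\ge\mathrm e^{-r}/2$ on $E_r(y)$, and outside $\delta K$ we have $V^{-n/4}\le\delta^{-n}$. Hence $\omega(E_r(y))\le C_rw(y)$, which is the same as

$$\int_{|u|\le r}|F_y|\,V_y^{-n/4}\,\mathrm du\le C_r.$$

Fatou's lemma gives (iii). ∎

For the converse we measure how common cold configurations are near $y$, relative to their global frequency, which is of order $\epsilon^n$. For $0<\epsilon\le1$ let

$$g(y,\epsilon)=\frac{m(B_1(y)\cap\epsilon K)}{\epsilon^n\,w(y)},\qquad\bar g(\epsilon)=\limsup_{y\in K,\ |y|\to\infty}g(y,\epsilon),$$

with $\bar g=0$ if $K$ is bounded. We will use twice that unit balls around $1$-separated points cover each point at most $3^d$ times.

**Lemma 3.8 (Valleys are hot).** Statement (iii) implies $\bar g(\epsilon)\to0$ as $\epsilon\to0$.

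*Remark.* Condition (iii) contains no uniformity over the limiting pairs. Uniformity arises because magnifying the cold part of a cell produces cells further out in the valley.

*Proof.* For a pair of polynomials define

$$J_\epsilon(W,Q)=\epsilon^{-n}\int_{|u|\le r_0}|Q|\,1_{\{W\le(\kappa\epsilon)^4\}}\,\mathrm du.$$

Let $y\in K$ and $0<\epsilon,\epsilon'\le1$. Choose a maximal $1$-separated subset $\{z_i\}$ of $\epsilon^{-1}B_1(y)\cap K$. Then $|z_i|\ge|y|-1$, and

$$m(B_1(y)\cap\epsilon\epsilon'K)=\epsilon^n\,m\big(\epsilon^{-1}B_1(y)\cap\epsilon'K\big)\le(\epsilon\epsilon')^n\sum_ig(z_i,\epsilon')\,w(z_i).$$

By (5), the cells $E_1(z_i)$ lie in $\epsilon^{-1}B_2(y)\cap\kappa K$, and

$$\sum_iw(z_i)\le3^d\epsilon^{-n}\,m(B_2(y)\cap\kappa\epsilon K)\le3^dJ_\epsilon(V_y,F_y)\,w(y).$$

Together these give

$$g(y,\epsilon\epsilon')\le3^dJ_\epsilon(V_y,F_y)\sup_{z\in K,\ |z|\ge|y|-1}g(z,\epsilon'). \tag{8}$$

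For a limiting pair, condition (iii) and dominated convergence give

$$J_\epsilon(W,Q)\le\kappa^n\int_{|u|\le r_0}|Q|\,W^{-n/4}1_{\{W\le(\kappa\epsilon)^4\}}\,\mathrm du\longrightarrow0\qquad(\epsilon\to0).$$

Each $J_\epsilon$ is upper semicontinuous in the coefficients, by the reverse Fatou lemma. Hence finitely many open sets $\{3^dJ_{\epsilon_j}<\frac12\}$ with $\epsilon_j\le\frac12$ cover the compact set of limiting pairs. Their union contains $(V_y,F_y)$ for all sufficiently remote $y\in K$. With $\epsilon_*=\min_j\epsilon_j$, inequality (8) therefore implies

$$\bar g(\epsilon)\le\tfrac12\max_j\bar g(\epsilon/\epsilon_j)\qquad\text{for }\epsilon\le\epsilon_*.$$

Start from $\epsilon\le\epsilon_*^k$ and iterate until the argument lies in $(\epsilon_*,1]$. This takes finitely many steps, and at least $k$. On that interval $\bar g\le C\epsilon_*^{-n}$ by Lemma 3.4(c). Thus $\bar g(\epsilon)\le C2^{-k}$. ∎

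**Lemma 3.9 (Sufficiency).** If $\bar g(\epsilon)\to0$ as $\epsilon\to0$, then (i) holds.

*Proof.* Let $\mathcal L$ and $\mathcal R$ be the two reversible updates of Algorithm 1.

*Step 1: the local update mixes each cell.* Let $y\in K$ and $x,x'\in E_r(y)$. By Lemma 3.4(a,b), $V(x)$ and $V(x')$ are at most $C_r$, while $q(x,x')$ and $q(x',x)$ are at least $c_r\sqrt{\det G(y)}$. Furthermore,

$$\min(|F(x)|,|F(x')|)\ge\frac{|F(x)||F(x')|}{\sup_{E_r(y)}|F|}.$$

Accepted moves have the joint density $\min\big(p(x)q(x,x'),\,p(x')q(x',x)\big)$. Lemma 3.4(c) thus gives

$$p(\mathrm dx)\,\mathcal L(x,\mathrm dx')\ge c_r\,\frac{m(\mathrm dx)\,m(\mathrm dx')}{w(y)}\qquad\text{on }E_r(y)\times E_r(y). \tag{9}$$

*Step 2: angular functions decorrelate.* Let $f\in L^2(p)$ be real and angular, and put

$$\mathcal E_\pm(f)=\langle f\,(1\pm\mathcal L)f\rangle=\tfrac12\,\mathbb E\big(f(X)\pm f(X')\big)^2.$$

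Let $\delta=3^{-d}\kappa^{-n}/4$. Choose $\epsilon$ and then $R$ such that $g(y,\epsilon)\le\delta$ for all $y\in K\setminus B_R(0)$. Take a maximal $1$-separated subset $\{y_i\}$ of $K\setminus B_R(0)$, and set $A_i=B_1(y_i)\cap\epsilon K$.

Integrate $f(x)^2\le2f(x')^2+2(f(x)\pm f(x'))^2$ over $x\in A_i$ and $x'\in E_1(y_i)$, and divide by $w(y_i)$:

$$\int_{A_i}f^2\,\mathrm dm\le2\delta\epsilon^n\int_{E_1(y_i)}f^2\,\mathrm dm+\frac2{w(y_i)}\int_{A_i}\int_{E_1(y_i)}\big(f(x)\pm f(x')\big)^2\,m(\mathrm dx')\,m(\mathrm dx).$$

The sets $A_i$ cover $\epsilon K\setminus B_R(0)$. Summing over $i$ and using (5), (7) and (9), we find

$$\frac{\epsilon^n}{n}\|f\|^2\le\int_{B_R(0)}f^2\,\mathrm dm+2\cdot3^d\delta\epsilon^n\,\frac{\kappa^n}{n}\|f\|^2+C\,\mathcal E_\pm(f).$$

The middle term is half of the left-hand side, so

$$\|f\|^2\le C\,\mathcal E_\pm(f)+C\int_{B_R(0)}f^2\,\mathrm dm. \tag{10}$$

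Now apply (9) to $B_R(0)=E_R(0)$. With $\bar f$ the $m$-average of $f$ over this ball, it gives

$$\int_{B_R(0)}f^2\,\mathrm dm\le C\,\mathcal E_+(f),\qquad\int_{B_R(0)}(f-\bar f)^2\,\mathrm dm\le C\,\mathcal E_-(f).$$

Use (10) for $f$ with the plus sign and for $f-\bar f$ with the minus sign. We obtain $\mathcal E_\pm(f)\ge c\|f\|^2$ for all angular $f$ of mean zero.

Let $\mathcal A$ be the orthogonal projection onto angular functions, that is, the conditional mean given $\hat x$. Since $\mathcal A\mathcal L\mathcal A$ is self-adjoint, we have shown that

$$\|\mathcal A\mathcal L\mathcal A\|\le1-c\qquad\text{on functions of mean zero}. \tag{11}$$

*Step 3: the radial update.* The kernel $\mathcal R$ leaves $\hat x$ fixed. On $z=\ln s$ it acts, independently of $\hat x$, as the Gaussian random walk Metropolis chain for the density proportional to $\exp(nz-\mathrm e^{4z})$.

On the real line, this chain is geometrically ergodic for every positive, continuous, log-concave density [19, Theorem 3.2]. A reversible geometrically ergodic kernel has $L^2$ norm below one on functions of mean zero [16, Theorem 2.1]. Hence $\rho:=\|\mathcal R-\mathcal A\|<1$. Since $\mathcal R\mathcal A=\mathcal A\mathcal R=\mathcal A$,

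$$\|\mathcal Rf\|^2\le\|f\|^2-(1-\rho^2)\|f-\mathcal Af\|^2. \tag{12}$$

Suppose there were unit vectors $f_k$ of mean zero with $\|\mathcal R\mathcal L\mathcal Rf_k\|\to1$. By (12), both $(1-\mathcal A)f_k$ and $(1-\mathcal A)\mathcal L\mathcal Rf_k$ would tend to zero. Then $\|\mathcal A\mathcal L\mathcal Af_k\|\to1$, contradicting (11). So $\mathcal R\mathcal L\mathcal R$, and with it $(\mathcal L\mathcal R)^2$, has norm below one on functions of mean zero. ∎

This completes the proof of Theorem 1.

**Corollary 3.10 (Exponential speed up).** Assume (iii), and start Algorithm 1 from $p$ conditioned on a cell $E_1(y)$ with $y\in K$. After $t$ cycles the total variation distance to $p$ is at most $C(1+|y|)^n\rho^t$, with $\rho<1$ independent of $y$. Thermalisation thus takes $\mathcal O(\ln|y|)$ cycles, whereas the local update alone needs $\Omega(|y|)$ steps.

*Proof.* The initial density relative to $p$ has norm $p(E_1(y))^{-1/2}\le C(1+|y|)^n$, by (5) and Lemma 3.4(c). The bound follows from Cauchy–Schwarz. The local update moves a mean distance of at most $\tau\sqrt d$ per step, so it needs $\Omega(|y|)$ steps to reach a fixed ball containing most of the mass. ∎

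### 3.2 Yang–Mills integrals

**Theorem 2 (Convergence for Yang–Mills integrals).** Let $V$ be the potential (4), and let $F$ be any homogeneous polynomial that is invariant under simultaneous conjugation of the $X_i$. If $|F|\,\mathrm e^{-V}$ is normalisable, then Algorithm 1 converges exponentially.

*Remark.* The proof needs neither the classification of Lie algebras nor power counting for the fermions. Every singularity that appears at infinity already occurs at a finite point, where normalisability controls it.

**Lemma 3.11 (Almost commuting tuples).** For every compact Lie algebra $\mathfrak g$ and every $D$ there is a $C$ such that each $X\in\mathfrak g^D$ lies within distance $CV(X)^{1/4}$ of a commuting tuple.

Bounds of this type are classical in fixed dimension. Appendix A gives a short proof, based on the splitting of the root system used in Ref. [5].

**Lemma 3.12 (Integrable weights form a closed set).** Let $W_0(Y,v)=U(Y)+|v|^2$, where $U$ is a non-negative quartic form. Let $\mathcal I$ be the set of polynomials $P(Y,v)$ of degree at most $b$ for which $|P|W_0^{-n/4}$ is integrable near the origin. Then $\mathcal I$ is closed, and for $P\in\mathcal I$ this function is integrable on every bounded set.

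*Proof.* The set $\mathcal I$ is a finite-dimensional linear space and hence closed. Choosing a basis, we find one neighbourhood of the origin that works for all $P\in\mathcal I$. The scaling $(Y,v)\mapsto(sY,s^2v)$ multiplies $W_0$ by $s^4$, so it preserves $\mathcal I$. Every scaled copy of the neighbourhood therefore works as well. ∎

*Proof of Theorem 2.* We check (iii) for the limiting pair of a sequence $y_k\in K$, passing to subsequences freely.

*Step 1: base points.* Fix a Cartan subalgebra $\mathfrak t$. Every commuting tuple is conjugate to one in $\mathfrak t^D$, and conjugating $y_k$ only changes $(V_{y_k},F_{y_k})$ by an orthogonal map. By Lemma 3.11 and the remark after Definition 3.5, we may therefore use base points $A_k\in\mathfrak t^D$.

For each root $\beta$ we may assume that the vector $\beta(A_k)\in\mathbb R^D$ either stays bounded or diverges in norm. The component of $A_k$ orthogonal to the common kernel of the bounded roots is bounded, and we remove it. Now the bounded roots vanish on $A_k$, and the others still diverge.

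For large $k$, the centraliser $\mathfrak h$ of $A_k$ is then independent of $k$. Its orthogonal complement $\mathfrak m\ne0$ is the sum of the real root planes $\mathfrak m_\beta$ of the diverging roots.

*Step 2: frames.* Write $V=|\Gamma|^2$ with $\Gamma(X)=([X_i,X_j])_{i<j}$. There is a linear map $\Lambda_k$ with

$$\Gamma(A_k+\xi)=\Lambda_k\xi+\Gamma(\xi),\qquad|\xi|_{A_k}^2=|\xi|^2+|\Lambda_k\xi|^2.$$

It vanishes on $\mathfrak h^D$. On $\mathfrak m_\beta\otimes\mathbb R^D$ it is a quarter turn of $\mathfrak m_\beta$ tensored with $a\mapsto\beta(A_k)\wedge a$. Its kernel there is $\mathfrak m_\beta\otimes\beta(A_k)$, and on the complement it multiplies lengths by $|\beta(A_k)|$. This gives an orthogonal decomposition

$$\mathfrak g^D=\mathfrak h^D\oplus O_k\oplus N_k,\qquad O_k=\{[\zeta,A_k]:\zeta\in\mathfrak m\},\qquad N_k=(\ker\Lambda_k)^\perp.$$

The space $O_k$ consists of the gauge directions and $N_k$ of the stiff directions.

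Parametrise $O_k$ by a linear isometry $e\mapsto I_ke$. Parametrise $N_k$ by a linear map $v\mapsto S_kv$ with $|\Lambda_kS_kv|=|v|$, so that $S_k\to0$. Then

$$\Phi_k(Y,e,v)=A_k+Y+I_ke+S_kv,\qquad Y\in\mathfrak h^D,$$

is an admissible frame. Let $W=\lim V\circ\Phi_k$ and $Q=\lim c_k\,F\circ\Phi_k$ be the limiting pair in this frame.

*Step 3: the slice $e=0$.* We have $\Gamma(\Phi_k(Y,0,v))=\Lambda_kS_kv+\Gamma(Y)+o(1)$. The first term has entries in $\mathfrak m$ and the second has entries in $\mathfrak h$. Hence

$$W(Y,0,v)=V(Y)+|v|^2=:W_0(Y,v).$$

Now fix $k$. The map $(\zeta,Y,v)\mapsto\mathrm e^{\operatorname{ad}\zeta}\,\Phi_k(Y,0,v)$ with $\zeta\in\mathfrak m$ has invertible differential at the origin, so it is a chart around $A_k\ne0$. The function $|F|V^{-n/4}$ is integrable near $A_k$ by (6), and in this chart it does not depend on $\zeta$. Its restriction to $\zeta=0$ is therefore integrable near $(Y,v)=0$.

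Near that point $\Gamma(\Phi_k(Y,0,v))=\Gamma(Y)+\mathcal O(|v|)$, so $V(\Phi_k(Y,0,v))\le CW_0(Y,v)$. Consequently the polynomial $F(\Phi_k(Y,0,v))$ belongs to the space $\mathcal I$ of Lemma 3.12. This space does not depend on $k$. It follows that $Q(\cdot,0,\cdot)\in\mathcal I$, and so $|Q|W^{-n/4}$ is integrable on bounded subsets of the slice $e=0$.

*Step 4: the other slices.* Fix $r$ and a vector $e_0$ with $|e_0|\le r$. Let $\zeta_k\in\mathfrak m$ solve $[\zeta_k,A_k]=-I_ke_0$. Since the roots of $\mathfrak m$ diverge, $\zeta_k\to0$. Expanding $U_k=\mathrm e^{\operatorname{ad}\zeta_k}$ gives, locally uniformly,

$$U_k\Phi_k(Y,e,v)=A_k+Y+I_k(e-e_0)+o(1). \tag{13}$$

The affine maps $\Theta_k=\Phi_k^{-1}U_k\Phi_k$ have determinant one, and they preserve $V\circ\Phi_k$ and $F\circ\Phi_k$. For $|u|\le2r$ and large $k$, the point $U_k\Phi_k(u)$ has potential at most $C_r$ and lies within distance $C_r$ of $A_k$. Lemma 3.4(b) then gives $|\Theta_k(u)|\le r'$, where $r'$ depends only on $r$.

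A subsequence of the $\Theta_k$ thus converges to an affine map $\Theta$ of determinant one that preserves $W$ and $Q$. By (13), its first two components are $(Y,e-e_0)$. Hence $\Theta$ maps the slice $e=e_0$ onto the slice $e=0$ and preserves the volume of slices. We obtain

$$\int_{|(Y,v)|\le r}\big(|Q|W^{-n/4}\big)(Y,e_0,v)\,\mathrm dY\,\mathrm dv\le\int_{|(Y,v)|\le r'}\big(|Q|W^{-n/4}\big)(Y,0,v)\,\mathrm dY\,\mathrm dv.$$

The right-hand side is finite and independent of $e_0$. Integrating over $|e_0|\le r$ proves (iii). ∎

### 3.3 Limits of radial updates

From here on $F=1$, so that $n=d$. The following test is proved in Appendix A.

**Proposition 3.13 (Counting stiff directions).** At every zero $y_0\ne0$ of $V$, the Hessian has rank at least $2$. If its rank exceeds $d/2$ at every such zero, then (iii) holds.

Theorem 2 might suggest that normalisability always implies (iii). This is true up to three dimensions only.

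**Theorem 3 (A valley that defeats every radial update).** For $F=1$ and $d\le3$, Algorithm 1 converges exponentially whenever $\mathrm e^{-V}$ is normalisable. For $d=4$ and

$$V(x)=(x_1x_3-x_2^2)^2+x_1^4+x_3^2x_4^2+x_4^4,$$

the density $\mathrm e^{-V}$ is normalisable, but no combination of a local and a radial update converges exponentially.

*Proof.* The first claim follows from Proposition 3.13, because $2>d/2$.

In the example $n/4=1$, and $V$ vanishes only on the $x_3$-axis. Near a non-zero point of this axis, use $v=x_1x_3-x_2^2$ as a coordinate in place of $x_1$. Then $V\ge c(v^2+x_4^2+x_2^8)$. Integrating $1/V$ over $v$ and $x_4$ leaves $\mathcal O(1+|\ln|x_2||)$, which is integrable. By (6), $\mathrm e^{-V}$ is normalisable.

Now take $y_k=(k^{-1},k,k^3,0)$, so that $V(y_k)=k^{-4}$. For $\xi=x-y_k$ introduce the coordinates

$$u_1=k^3\xi_1-2k\xi_2+k^{-1}\xi_3,\qquad u_2=\xi_2,\qquad u_3=\xi_3,\qquad u_4=k^3\xi_4.$$

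Then $\xi_1,\xi_4=\mathcal O(k^{-2}|u|)$, and

$$|\xi|_{y_k}^2=u_1^2+u_4^2+6k^{-2}\xi_1^2+(1+o(1))|\xi|^2=(1+o(1))|u|^2.$$

This frame is therefore admissible. In it, $V$ converges to $W=(u_1-u_2^2)^2+u_4^2$. Since $1/W$ is not locally integrable, (iii) fails, and so does (ii). ∎

Even when (iii) holds, the usual local algorithms cannot replace lines 1–2 of Algorithm 1.

**Theorem 4 (Failure of fixed step sizes).** Let $F=1$ and suppose that $V$ has a flat direction. Let $\mathcal L$ be either of the following:

* the HMC with full momentum refreshment, a fixed leapfrog step size and a fixed number of steps;
* the random walk Metropolis algorithm with a fixed symmetric proposal density.

Then $\mathcal L\mathcal R$ does not converge exponentially for any radial update $\mathcal R$.

*Remark.* The plain HMC is known to lose geometric ergodicity for steep potentials [20]. Radial updates repair this when the potential diverges [1]. Theorem 4, proved in Appendix A, shows that a single flat direction prevents the repair. In particular, the convergence statements in Section 3.2 of Ref. [2], which ask only for normalisability, cannot be read in the sense of Definition 3.1.

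## 4 Conclusion

Radial updates remain useful along flat directions, although no admissible substitution exists there. The inward drift comes from the alternation of two updates, neither of which converges exponentially alone. For quartic forms, Theorem 1 decides exactly when this works. It also shows that no substitution is ever needed beyond the log-normal one, while Theorem 4 shows that the choice of local update matters. Theorem 2 provides an exponentially convergent algorithm for every normalisable Yang–Mills matrix integral.

Our proofs use compactness and give no explicit rate. We therefore make no claim about the scaling with the dimension or the rank of the gauge group, and we have not tested the algorithm numerically. Each local step factorises a $d\times d$ matrix, and the phase of $F$ is not addressed. The degree four enters through Lemma 3.4, which says that bounded pieces of a valley are comparable to ellipsoids. Finding the analogue of Theorem 1 for higher degrees and for inhomogeneous potentials remains open.

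## A Collection of proofs

*Proof: Geometry of cells, Lemma 3.4.* The polynomial $t\mapsto V(x+t\xi)$ is non-negative and has degree at most four. Pairing its roots, we can write it as $|a_0+a_1t+a_2t^2|^2$ with complex coefficients. Comparing coefficients gives

$$|a_0|^2=V(x),\qquad|a_2|^2=V(\xi)\le M|\xi|^4,\qquad|a_1|^2+2\operatorname{Re}(a_0\bar a_2)=\tfrac12\xi^{\mathsf T}\nabla^2V(x)\xi.$$

It follows that

$$|a_1|^2+|\xi|^2\le|\xi|_x^2\le|a_1|^2+\Big(1+4\sqrt{MV(x)}\Big)|\xi|^2,$$

$$\Big|\sqrt{V(x+\xi)}-|a_1|\Big|\le\sqrt{V(x)}+\sqrt M\,|\xi|^2.$$

These two estimates give (a) and the first part of (b).

For the second part of (b), let $|\eta|_x\le1$. Then $|x'+\eta-x|_x\le C_T$, so $V(x'+\eta)\le C_T$ by (a). Since $|\eta|\le1$, the first part applied to $x'$ and $x'+\eta$ gives $|\eta|_{x'}\le C_T$.

For (c), note that $F_y$ has degree at most $b$ and $L^1$ norm one on the unit ball. All norms on this space of polynomials are equivalent, so $|F_y|\le Cr^b$ on $|u|\le r$. This is the first bound, and it implies $m(E_r(y))\le Cr^nw(y)$.

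By (b) we have $B_r(y)\cap K\subset E_{Cr^2}(y)$, which gives the second bound. Taking $r=1+|y|$ and using $m(B_1(0)\cap K)>0$ gives the lower bound on $w(y)$. Summing the second bound over integer $r$ with weights $\mathrm e^{1-r}$ gives the last claim. ∎

*Proof: Almost commuting tuples, Lemma 3.11.* We use induction on $\dim\mathfrak g$. Central components do not affect commutators, so we may take $\mathfrak g$ semisimple and non-zero. By homogeneity it suffices to bound the distance when $V(X)\le1$. If $|X|\le1$, the zero tuple will do.

Otherwise we may assume $|X_1|\ge D^{-1/2}$ and conjugate $X_1$ into the closed positive Weyl chamber. The simple roots form a basis of $\mathfrak t^*$, so one of them satisfies $\beta_0(X_1)\ge c$. Every root whose expansion contains $\beta_0$ then satisfies $|\beta(X_1)|\ge c$.

Let $\mathfrak m$ be the sum of the planes of these roots, and let $\mathfrak h=\mathfrak m^\perp$. Then $\mathfrak h$ is one of finitely many proper subalgebras, $X_1\in\mathfrak h$, and $[\mathfrak h,\mathfrak m]\subset\mathfrak m$. With superscripts denoting projections,

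$$|X_i^{\mathfrak m}|\le\frac{|[X_1,X_i]|}{c}\le\frac1c,\qquad[X_i^{\mathfrak h},X_j^{\mathfrak h}]=\big([X_i,X_j]-[X_i^{\mathfrak m},X_j^{\mathfrak m}]\big)^{\mathfrak h}.$$

Thus $|X-X^{\mathfrak h}|\le C$ and $V(X^{\mathfrak h})\le C$. The induction hypothesis for $\mathfrak h$ completes the proof. ∎

*Proof: Counting stiff directions, Proposition 3.13.* Let $V(y_0)=0$ with $|y_0|=1$, and put $H=\frac12\nabla^2V(y_0)\ge0$. Then $G(ty_0)=\mathbb 1+t^2H$. If $H$ had rank at most one, the disjoint cells $E_1(3ky_0)\subset\kappa K$ would have volumes at least $c/k$. Their sum diverges, which contradicts normalisability.

Now let $W=\lim V_{y_k}$. We may assume that $y_k/|y_k|$ converges to a point $y_0$, which is then a zero of $V$, and that $L_k=G(y_k)^{-1/2}$ converges to a matrix $L$. Since $G(y_k)/|y_k|^2\to H$, we have $\dim\ker L\ge\operatorname{rank}H>d/2$.

Take $|u|\le r$ and $v\in\ker L$. Put $x_k=y_k+L_ku$ and $\xi_k=L_kv$, so that $\xi_k\to0$. The non-negative polynomial $t\mapsto W(u+tv)$ has quartic coefficient $\lim V(\xi_k)=0$, so it is at most quadratic. By (3) and Lemma 3.4, its quadratic coefficient is

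$$\lim\tfrac12\xi_k^{\mathsf T}\nabla^2V(x_k)\xi_k=\lim|\xi_k|_{x_k}^2\ge c_r|v|^2.$$

Hence $W(u+v)\ge c_r|v-v_0(u)|^2$ for $v\in\ker L$, where $v_0(u)$ is the minimiser. Since $\dim\ker L>d/2$, the integral of $|v-v_0|^{-d/2}$ over $|v|\le r$ is bounded uniformly in $v_0$. Fubini's theorem gives (iii). ∎

*Proof: Failure of fixed step sizes, Theorem 4.* A constant mass matrix can be removed by a linear change of variables. Let $y_0$ and $H\ne0$ be as in the previous proof. Put $y_k=ky_0$ and $\Phi_k(u)=y_k+G(y_k)^{-1/2}u$, and let $a(x)$ be the acceptance probability of $\mathcal L$ at $x$. We first show that

$$\int_{|u|\le1}a\big(s\Phi_k(u)\big)\,\mathrm du\longrightarrow0\qquad\text{for every fixed }s>0. \tag{14}$$

We use the following fact. If polynomials of bounded degree have diverging coefficient norms, then their moduli tend to infinity in measure on bounded sets. Indeed, after division by the norm, every subsequence has a further subsequence converging to a non-zero polynomial, whose zero set has measure zero.

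For the HMC with $N$ leapfrog steps of size $\Delta$, start at $s\Phi_k(u)$ with momentum $\eta$. The final momentum is a polynomial of bounded degree in $(u,\eta)$. At $(u,\eta)=0$ the trajectory rests at a minimum of $V$, so its linearisation is the leapfrog scheme of a harmonic oscillator. There, the derivative of the final momentum with respect to $\eta$ is $T_N(\mathbb 1-\Delta^2s^2k^2H)$, with $T_N$ the Chebyshev polynomial. Its norm diverges. The final energy therefore tends to infinity in measure, while the initial energy is at most $s^4\kappa^4+|\eta|^2/2$. This proves (14).

For the random walk the same argument applies to the polynomial $(u,\eta)\mapsto V(s\Phi_k(u)+\eta)$. Its Hessian in $\eta$ at the origin is $2s^2k^2H$.

Next, the Hessian of $V_{y_k}$ at the origin is $2k^2H(\mathbb 1+k^2H)^{-1}$, which does not tend to zero. Along a subsequence, $V_{y_k}$ thus converges to a non-zero polynomial. Choose $c_1>0$ such that $A_k=E_1(y_k)\cap\{V\ge c_1\}$ fills at least half of the cell for large $k$, and let $h_k=(1_{A_k})^\flat$. Then $h_k$ is bounded, $p(h_k>0)\to0$, and $\langle h_k\rangle=\omega(A_k)\ge c\,w(y_k)$.

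On $A_k$ we have $c_1\le V\le\kappa^4$. Hence the mean of $a$ along the ray through $x\in A_k$ satisfies

$$(\mathcal Aa)(x)\le C\int_0^\infty a(sx)\,s^{d-1}\mathrm e^{-c_1s^4}\,\mathrm ds.$$

By (7), (14) and dominated convergence,

$$\mathbb E\big(h_k(X)-h_k(X')\big)_+\le\langle h_ka\rangle=\int_{A_k}\mathcal Aa\;\mathrm d\omega=o\big(w(y_k)\big)=o\big(\langle h_k\rangle\big).$$

By Lemma 3.6, $\mathcal L\mathcal R$ cannot converge exponentially. ∎
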